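# Minimax Lower Bounds for Episodic MDPs from the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and elementary proof of the theorem of Domingues, Ménard, Kaufmann and Valko that $(\varepsilon,\delta)$-PAC best-policy identification in MDPs with stage-dependent transitions requires $\frac{1}{3456}\frac{H^3SA}{\varepsilon^2}\log\frac1\delta$ episodes in expectation. We arrange the hard MDPs so that the product of their likelihood ratios does not depend on the outcomes of the random transitions. The theorem then follows from the inequality of arithmetic and geometric means and Jensen's inequality, with no divergence, martingale or concentration argument. The constant is unchanged, the assumption on $S$ is weaker, and half of the bound is shown to hold with high probability. The same instances also give the $\Omega(\sqrt{H^3SAT})$ regret bound.

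## 1 Introduction

An episodic reinforcement learning algorithm explores an unknown Markov decision process (MDP) with $S$ states and $A$ actions, restarting every $H$ steps. In best-policy identification (BPI), it must stop and recommend a policy that is $\varepsilon$-optimal with probability $1-\delta$, and its cost is the number of episodes used. In regret minimization, its cost is the reward lost over $T$ episodes. The minimax lower bounds for both problems are known, and this paper is about how little is needed to prove them.

**Sample complexity lower bounds.** Dann and Brunskill (2015) proved a bound scaling as $H^2SA/\varepsilon^2$ for stage-independent transitions. For stage-dependent transitions, Domingues et al. (2021) proved the bound $\Omega\big(\frac{H^3SA}{\varepsilon^2}\log\frac1\delta\big)$, which Zamir et al. (2026) match up to constants in some regimes.

The original proof is the simplest one we know of, and recent extensions still follow it (Essakine and Vernade, 2026). It embeds a bandit with $\Theta(HSA)$ arms in an MDP, using a waiting state and a tree adapted from Lattimore and Szepesvári (2020). Each hard instance raises the mean of one arm. The instances are then compared as in Kaufmann et al. (2016), which takes:

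- a decomposition of the Kullback–Leibler (KL) divergence between stopped histories, proved by optional stopping;
- a data-processing inequality (Garivier et al., 2019);
- two estimates on the binary divergence.

The older bandit argument of Mannor and Tsitsiklis (2004) works with likelihood ratios instead, and needs a maximal inequality to control them.

**Regret lower bounds.** Building on Jaksch et al. (2010), Jin et al. (2018) sketched an $\Omega(\sqrt{H^3SAT})$ bound. Domingues et al. (2021) proved it with constant $1/(48\sqrt6)$, using the tools above and Pinsker's inequality.

**Our contributions.** We keep the bandit embedding of Domingues et al. (2021), and their observation that a policy can be near-optimal in only one instance. We change the instances: the $i$-th one raises arm $i$ *and lowers arm $i+1$ by the same amount*, cyclically. Every pull of an arm then multiplies the product of all the likelihood ratios by $(1+\eta)(1-\eta)$, where $\eta$ is the bias, whichever arm is pulled and whatever is observed. No fluctuation is left to control, and one application of AM–GM replaces the three tools listed above. We also replace the waiting state and the tree by the single rule $s\mapsto As+a$, which needs no arithmetic condition on $S$. Sections 3 and 4 contain the whole proof of the BPI bound.

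Several ingredients are classical. For two arms, the cancellation is the usual computation of the Bhattacharyya affinity of two oppositely biased coins. The summed geometric mean of several likelihoods is the affinity of Matusita (1967), whose connection to testing errors is old (see Kirmani, 1976). Feige et al. (1994) compare likelihoods history by history, with a convexity argument over the alternatives, in their lower bound for noisy OR. Their bound scales as $1/\eta$ rather than $1/\eta^2$ (see Zhu et al., 2023). We have not seen the cyclic pairing used to obtain the $1/\eta^2$ rate in this way.

## 2 Setting and Performance Measures

**Markov decision process.** We work in the setting of Domingues et al. (2021). An episodic MDP has $S$ states, $A$ actions, a horizon $H$, an initial distribution $\mu$, transitions $p_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$, for $h=1,\dots,H$. The value $\rho^\pi$ of a policy $\pi$ is its expected total reward in one episode, and $\rho^*$ is the optimal value. Policies may be randomized.

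**Algorithm and probabilistic model.** An algorithm $\boldsymbol\pi$ draws each action from a distribution that depends on all past observations. A history $\omega$ of $t$ episodes therefore has probability

$$
\mathbb P(\omega)=\prod_{u=1}^{t}\mu(s^u_1)\prod_{h=1}^{H-1}\boldsymbol\pi(a^u_h\mid\text{past})\;p_h(s^u_{h+1}\mid s^u_h,a^u_h). \tag{1}
$$

We write $\pi_t$ for the policy followed during episode $t$, given the earlier episodes. A BPI algorithm also has a stopping time $\tau$, counted in episodes, and recommends a Markov policy $\widehat\pi$ determined by the first $\tau$ episodes.

**Definition 1.** A BPI algorithm is *$(\varepsilon,\delta)$-PAC* in an MDP if $\mathbb P\big[\tau<\infty,\ \rho^{\widehat\pi}\le\rho^*-\varepsilon\big]\le\delta$.

**Definition 2.** The *regret* of $\boldsymbol\pi$ in an MDP $\mathcal M$ is $\mathcal R_T(\boldsymbol\pi,\mathcal M)=\mathbb E\big[\sum_{t=1}^T(\rho^*-\rho^{\pi_t})\big]$. Its *number of mistakes* is $\mathcal N_\varepsilon=\sum_{t\ge1}\mathbb 1\{\rho^*-\rho^{\pi_t}>\varepsilon\}$.

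## 3 Lower Bound Ingredients

We build MDPs $\mathcal M_0,\dots,\mathcal M_K$ and prove two facts about them. A policy does well in $\mathcal M_i$ only if it usually pulls arm $i$ (Section 3.1). No history can be much less likely, on geometric average, in $\mathcal M_1,\dots,\mathcal M_K$ than in $\mathcal M_0$ unless it is long (Section 3.2).

### 3.1 Hard MDP instances

**Assumption 1.** $A\ge2$ and $6\le S\le A^{\lfloor H/3\rfloor}+2$.

Domingues et al. (2021) assume $A\ge 2$, $S\ge6$ and $S=3+(A^k-1)/(A-1)$ for some integer $k\le H/3$. This gives $S\le A^k+2$, so their assumption implies ours.

Let $n=S-2$, $d=\lfloor H/3\rfloor\ge1$ and $R=\lceil H/3\rceil$. The states are the integers $0,\dots,n-1$ and two absorbing states $s_g$ and $s_b$. The actions are $0,\dots,A-1$. Episodes start at $0$, and the reward is $r_h(s,a)=\mathbb 1\{s=s_g,\ h>H-R\}$.

In an integer state, an action appends a base-$A$ digit, as in the array layout of a heap:

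$$
s\ \longmapsto\ As+a\qquad\text{if } As+a<n.
$$

If $As+a\ge n$, we say that $(s,a)$ *overflows*. An *arm* is a triple $(h,s,a)$ such that $(s,a)$ overflows and $d<h\le H-R$. Pulling this arm, that is, playing $a$ in $s$ at stage $h$, leads at random to $s_g$ or $s_b$. An overflow at any other stage leads to $s_b$. Thus an episode contains at most one pull. Its total reward is $R$ if it reaches $s_g$, and $0$ otherwise.

Number the arms $1,\dots,K$, let arm $K+1$ mean arm $1$, and fix $\eta\in(0,1/2]$. In $\mathcal M_0$, every arm leads to $s_g$ with probability $1/2$. In $\mathcal M_i$, for $1\le i\le K$, this probability is

$$
\frac{1+\eta}2\ \text{ for arm } i,\qquad \frac{1-\eta}2\ \text{ for arm } i+1,\qquad \frac12\ \text{ for all other arms}.
$$

A subscript $i$ on $\mathbb P$, $\mathbb E$ or $\rho$ refers to $\mathcal M_i$.

To count the arms, note that $As+a$ takes each value in $\{0,\dots,nA-1\}$ once. So the number of overflowing pairs is $n(A-1)\ge\max(4,SA/3)$, and $K=(H-d-R)\,n(A-1)$. For $H=3d$, $3d+1$ and $3d+2$, the number $(H-d-R)R^2$ equals $d^3$, $d(d+1)^2$ and $(d+1)^3$ respectively. In each case it is at least $(H/3)^3$. Hence

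$$
4\le K\le HSA\qquad\text{and}\qquad KR^2\ge \frac{H^3SA}{81}. \tag{2}
$$

**Lemma 3.** *Let $w_j$ be the probability that a policy $\pi$ pulls arm $j$ in one episode. It is the same in all of $\mathcal M_0,\dots,\mathcal M_K$, we have $\sum_jw_j\le1$, and for $1\le i\le K$,*

$$
\rho_i^*-\rho_i^\pi\ \ge\ \frac{R\eta}{2}\,(1-w_i).
$$

**Proof.** The first two claims hold because the MDPs agree until an arm is pulled, and the agent is then absorbed. The value of $\pi$ is

$$
\rho_i^\pi=\frac R2\Big(\sum_jw_j+\eta w_i-\eta w_{i+1}\Big)\le\frac R2(1+\eta w_i).
$$

Let arm $i$ be $(h,s,a)$. Since $s<n\le A^d\le A^{h-1}$, we can write $s$ with $h-1$ digits in base $A$, allowing leading zeros. Playing these digits visits only integers at most $s$ and arrives in $s$ at stage $h$. Playing $a$ then pulls arm $i$, so $\rho_i^*\ge\frac R2(1+\eta)$. ∎

### 3.2 Change of distribution

**Lemma 4.** *For any algorithm, any history $\omega$ of $t$ episodes and any $c_1,\dots,c_K\ge0$,*

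$$
\frac1K\sum_{i=1}^Kc_i\,\mathbb P_i(\omega)\ \ge\ (c_1\cdots c_K)^{1/K}\,(1-\eta^2)^{t/K}\;\mathbb P_0(\omega).
$$

**Proof.** The only factors of (1) that depend on the MDP are those of the pulls. A pull contributes $\frac12$ in $\mathcal M_0$. Whether it ends in $s_g$ or in $s_b$, it contributes $\frac{1+\eta}2$ in one of $\mathcal M_1,\dots,\mathcal M_K$, $\frac{1-\eta}2$ in another, and $\frac12$ in the rest. If $\omega$ contains $m$ pulls, we therefore have

$$
\prod_{i=1}^K\mathbb P_i(\omega)=(1-\eta^2)^m\,\mathbb P_0(\omega)^K. \tag{3}
$$

Apply AM–GM to the numbers $c_i\mathbb P_i(\omega)$ and use $m\le t$. ∎

## 4 Sample Complexity Lower Bounds

The first claim below is the main theorem of Domingues et al. (2021), with the same constant and the same range of $\varepsilon$ and $\delta$. The second comes with the proof. Bounds of this second kind are known for bandits as $\delta\to0$ (Degenne and Koolen, 2019).

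**Theorem 5.** *Let Assumption 1 hold, let $0<\varepsilon\le H/24$ and $0<\delta\le1/16$, and put*

$$
B=\frac1{3456}\,\frac{H^3SA}{\varepsilon^2}\log\frac1\delta .
$$

*If a BPI algorithm is $(\varepsilon,\delta)$-PAC in every MDP with $S$ states, $A$ actions and horizon $H$, then in $\mathcal M_0$ it satisfies*

$$
\mathbb E_0[\tau]\ge B\qquad\text{and}\qquad\mathbb P_0[\tau\le B/2]\le\delta^{1/4}.
$$

Their PAC-MDP bound follows by their majority-vote reduction, which we recall in Appendix A.

**Corollary 6.** *Let $S,A,H,\varepsilon,\delta$ and $B$ be as in Theorem 5. For any algorithm whose policies $\pi_t$ are deterministic, there is an MDP in which $\mathbb P[\mathcal N_\varepsilon>B/2-1]>\delta$.*

**Proof of Theorem 5.** Take $\eta=4\varepsilon/R$. This is at most $1/2$ because $R\ge H/3$.

**A policy is good for at most one MDP.** Call $\pi$ *good for $i$* if $\rho_i^*-\rho_i^\pi<\varepsilon$. By Lemma 3, this forces $2\varepsilon(1-w_i)<\varepsilon$, that is, $w_i>1/2$. This can hold for at most one $i\in\{1,\dots,K\}$.

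**Summing over stopped histories.** Let $\omega$ range over the countably many finite histories at which the algorithm stops. Set $c_i(\omega)=\delta$ if the policy recommended at $\omega$ is good for $i$, and $c_i(\omega)=1$ otherwise. The previous step gives $\prod_ic_i(\omega)\ge\delta$. The PAC property gives $\sum_\omega c_i(\omega)\mathbb P_i(\omega)\le\delta+\delta$ for each $i$. Summing Lemma 4 over $\omega$ yields

$$
2\delta\ \ge\ \sum_\omega\frac1K\sum_{i=1}^Kc_i(\omega)\,\mathbb P_i(\omega)\ \ge\ \delta^{1/K}\;\mathbb E_0\Big[(1-\eta^2)^{\tau/K}\Big], \tag{4}
$$

where the variable in the expectation is $0$ when $\tau=\infty$.

**Evaluating the constants.** Let $\lambda=1728\,\varepsilon^2/(H^3SA)$, so that $\lambda B=\frac12\log\frac1\delta$. By $\eta\le1/2$ and (2),

$$
\frac1K\log\frac1{1-\eta^2}\le\frac{\eta^2}{K(1-\eta^2)}\le\frac{4\eta^2}{3K}=\frac{64\,\varepsilon^2}{3KR^2}\le\lambda .
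$$

Since $K\ge4$ and $\delta\le1/16$, inequality (4) gives

$$
\mathbb E_0\big[e^{-\lambda\tau}\big]\le2\delta^{3/4}\le\delta^{1/2}=e^{-\lambda B}.
$$

Jensen's inequality now gives $\mathbb E_0[\tau]\ge B$. Markov's inequality gives $\mathbb P_0[\tau\le B/2]\le e^{\lambda B/2}e^{-\lambda B}=\delta^{1/4}$. ∎

If the algorithm also uses an independent random seed to stop or to recommend, Lemma 4 holds for each value of the seed, and (4) follows by averaging over the seed.

## 5 Regret Lower Bound

A different choice of weights in Lemma 4 gives the regret bound. The constant is slightly better than the original one, since $108<48\sqrt6$.

**Theorem 7.** *Let Assumption 1 hold and let $T\ge HSA$. For every algorithm $\boldsymbol\pi$, some MDP $\mathcal M$ with $S$ states, $A$ actions and horizon $H$ satisfies*

$$
\mathcal R_T(\boldsymbol\pi,\mathcal M)\ge\frac1{108}\sqrt{H^3SAT}.
$$

**Proof.** By (2) we have $T\ge K$, so we may take $\eta=\frac12\sqrt{K/T}$. Let $Z_i$ be the fraction of the $T$ episodes in which arm $i$ is pulled.

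**Some optimal arm is often missed.** Set $c_i=1-\frac{15}{16}Z_i$. Then $\prod_ic_i\ge1-\frac{15}{16}\sum_iZ_i\ge\frac1{16}$. Summing Lemma 4 over all histories of $T$ episodes, and using $K\ge 4$ and Bernoulli's inequality, we get

$$
\frac1K\sum_{i=1}^K\mathbb E_i\Big[1-\frac{15}{16}Z_i\Big]\ \ge\ 16^{-1/K}(1-\eta^2)^{T/K}\ \ge\ \frac12\Big(1-\frac{\eta^2T}K\Big)=\frac38 .
$$

Hence $\mathbb E_i[Z_i]\le2/3$ for some $i$.

**Regret in $\mathcal M_i$.** For this $i$, apply Lemma 3 to each $\pi_t$, sum over $t$ and take expectations. With (2), this gives

$$
\mathcal R_T(\boldsymbol\pi,\mathcal M_i)\ge\frac{R\eta T}2\big(1-\mathbb E_i[Z_i]\big)\ge\frac{R\sqrt{KT}}{12}\ge\frac{\sqrt{H^3SAT}}{108}.\qquad∎
$$

## 6 Discussion

The simplification comes from the lowered arm. Without it, the factor $(1-\eta^2)^m$ in (3) would be $(1+\eta)^{g}(1-\eta)^{b}$, where $g$ and $b$ count the pulls that end in $s_g$ and $s_b$. This can be as small as $(1-\eta)^m$. To reach the order $\eta^2$, one would have to show that $g$ and $b$ balance at a random time, which is the role of optional stopping or maximal inequalities in earlier proofs. With the lowered arm, the first-order terms cancel on every history. The lowered arm also costs nothing in Lemma 3, since it only makes suboptimal policies worse.

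Larger state spaces need no further argument. If $S\ge6$ and $A^{\lfloor H/3\rfloor}\ge4$, run the construction with $S'=\min(S,A^{\lfloor H/3\rfloor}+2)$ states and leave the others unreachable. All three results then hold with $S'$ in place of $S$ in the bounds. This recovers, with explicit constants, the versions with the factor $\min(S,A^{H/3-2})$ in the appendix of Domingues et al. (2021).

## Appendix A. PAC-MDP Bound: Proof of Corollary 6

Take $\eta=4\varepsilon/R$ and suppose that $\mathbb P_i[\mathcal N_\varepsilon>B/2-1]\le\delta$ for every $i\in\{1,\dots,K\}$. The hypotheses give $B>1$. Stop the algorithm after $T=\lceil B\rceil-1$ episodes, and recommend the policy from the proof of Lemma 3 that reaches the most frequently pulled arm, with ties broken by index.

If episode $t$ is not a mistake in $\mathcal M_i$, Lemma 3 gives $w_i\ge1/2$ for $\pi_t$. As $\pi_t$ is deterministic, it then pulls arm $i$ surely. Since $B/2-1<T/2$, arm $i$ is pulled in more than half of the $T$ episodes with $\mathbb P_i$-probability at least $1-\delta$. In that case the recommended policy is optimal.

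This BPI algorithm is therefore $(\varepsilon,\delta)$-PAC in $\mathcal M_1,\dots,\mathcal M_K$, which is all that the proof of Theorem 5 uses. So $T\ge B$, which contradicts the choice of $T$. ∎
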